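\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{RC}{R}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{coro}{Corollary}

\begin{document}
\title{Nonnegative Estimation with Factorially Small Bias and Efficiency of Every Order under the Ewens Sampling Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the Ewens sampling formula, the expected size indices of a population cannot be estimated without bias from a proper subsample. For a bounded parameter and sample size $n$, Hirose and Mano obtained estimators with bias $o((\log n)^{-2})$. We construct an explicit nonnegative estimator with bias at most $\exp\{-n\log n+O(n)\}$, and prove that this order is the best possible. Its mean squared error asymptotically matches the Bhattacharyya bound of every order. The matching is uniform over all parameter values with large Fisher information, including those that grow with $n$. For the number of population uniques, the least attainable relative bias is found in closed form.
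\end{abstract}

{\bf Keywords:} Bhattacharyya Bound, Ewens Distribution, Minimax Bias, Population Unique.

\section{Introduction}

The sampling formula of Ewens (1972) describes how $N$ individuals are divided into types. It arose in population genetics, was obtained from the Dirichlet process by Antoniak (1974), and is a standard model in ecology and disclosure control. Let $S_i$ be the number of types with exactly $i$ members. For $\theta>0$ and nonnegative integers $s_j$ with $\sum_j js_j=N$, the formula is
\[
P(S_1=s_1,\ldots,S_N=s_N)=\frac{N!}{\theta^{[N]}}\prod_{j=1}^N\frac{\theta^{s_j}}{j^{s_j}s_j!},\qquad
\theta^{[N]}=\theta(\theta+1)\cdots(\theta+N-1).
\]
The expected size indices are (Watterson, 1974)
\[
R_i=R_i(\theta)=E[S_i]=\frac{\theta}{i}\prod_{l=1}^i\frac{N-l+1}{\theta+N-l}.
\]
We estimate $R_i$ from a sample of size $n\le N$ drawn without replacement. The sample obeys the same formula with $n$ in place of $N$. Its Fisher information for the natural parameter $\xi=\log\theta$ is
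\[
g=\sum_{j=1}^{n-1}\frac{\theta j}{(\theta+j)^2},
\]
which grows only like $\theta\log n$ for fixed $\theta$.

The closest earlier work is Hirose and Mano (2021), which contains the best result on this problem that we know of. For bounded $\theta$ and $i$, they corrected the maximum likelihood plug-in estimator, both additively and by adjusting the likelihood. Their Theorem 2 and Corollary 1 state that the corrected estimators $\hat R_i^{(BC)}$ satisfy
\begin{equation}\label{HM}
E[\hat R_i^{(BC)}-R_i]=o((\log n)^{-2}),\qquad
E[(\hat R_i^{(BC)}-R_i)^2]=\frac{R_i^2}{g}+o((\log n)^{-2}).
\end{equation}
They called such an estimator a fourth-order asymptotic uniformly minimum variance unbiased estimator (UMVUE). In their simulations with $\theta>n$, the additive correction gave negative estimates. They left open the setting in which $n$ and $\theta$ both diverge, where the maximum likelihood estimator had been studied by Tsukuda (2017).

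Our first purpose is to find how small the bias can be. We construct a nonnegative estimator, with no tuning constant, whose bias in the setting of \eqref{HM} is at most $\exp\{-n\log n+O(n)\}$. We prove a lower bound of the same order for all estimators, and for $i=1$ we find the exact minimum.

Our second purpose is to treat the second moment to every order and without bounding $\theta$. The mean squared error of the new estimator equals the $r$th Bhattacharyya bound up to $O(R_i^2g^{-r-1})$ for every $r$. This holds uniformly whenever $g\to\infty$, so $\theta$ may be as large as $o(n^2)$. We also show that no nearly unbiased estimator does better.

Several ingredients are classical. Finding unbiased estimators in power series families by comparing coefficients goes back to Roy and Mitra (1957) and Patil (1963), and Ewens (1972) discussed which functions of $\theta$ are estimable in the present model. Estimating without bias an approximation to a non-estimable function is the principle used by Jiao et al.\ (2015) and Wu and Yang (2016). Portnoy (1977) proved first-order efficiency of exact UMVUEs for independent samples from a fixed exponential family. Our lower bound on the bias uses the rational Chebyshev functions; see Borwein et al.\ (1994). The main new tools are a positive expansion of $\theta^{[n]}$ adapted to the population size (Lemma \ref{lemW}) and a uniform polynomial approximation of the resulting estimator (Lemma \ref{lemMain}).

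Section 2 explains why exact unbiasedness is impossible. Section 3 presents the estimator, its first two moments and its optimality. Section 4 treats population uniques, Section 5 gives numerical values of the bias bound, and Section 6 concludes. The proofs are collected in the appendices.

\section{Unbiased Estimation and Its Obstruction}

Throughout, $2\le n\le N$ and $1\le i\le n-1$. An estimator is a real function of the sample partition. The number $K=K_n$ of types in the sample is complete and sufficient, and
\[
P(K=k)=\frac{s(n,k)\theta^k}{Q(\theta)},\qquad Q(\theta)=\theta^{[n]}=\sum_{k=1}^ns(n,k)\theta^k,
\]
where $s(n,k)$ are the unsigned Stirling numbers of the first kind. Hence the expectations of estimators are exactly the functions
\begin{equation}\label{mean}
F(\theta)/Q(\theta),\qquad F\text{ a real polynomial},\quad \deg F\le n,\quad F(0)=0.
\end{equation}
Writing $[\theta^k]F$ for the coefficient of $\theta^k$, the UMVUE of \eqref{mean} is $[\theta^K]F/s(n,K)$.

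\begin{lem}\label{lemNo}
If $n<N$, no estimator is unbiased for $R_i$ on a nonempty open interval of values of $\theta$.
\end{lem}

\noindent The proof is in Appendix C.1. As there is no UMVUE to compare with, we use the bounds of Bhattacharyya (1946). For $r<n$ and a smooth function $f$ of $\theta$, put
\[
V_r(f)=\sum_{a,b=1}^r(\partial_\xi^af)(J^{-1})_{ab}(\partial_\xi^bf),\qquad
J_{ab}=E[L_a(K)L_b(K)],\quad L_a(k)=\frac{\partial_\xi^aP(K=k)}{P(K=k)}.
\]
An unbiased estimator of $f$, when one exists, has variance at least $V_r(f)$. With primes denoting $\partial_\xi$, the first two bounds are
\begin{equation}\label{V2}
V_1(f)=\frac{(f')^2}{g},\qquad V_2(f)=V_1(f)+\frac{(f''-f'g'/g)^2}{2g^2+g''-(g')^2/g}.
\end{equation}
The first is the Cram\'er--Rao bound.

\section{Asymptotic UMVUE of Every Order}

\subsection{The estimator and its finite-sample bias}

Let $a_l=N-l$ and $\Pi_w(\theta)=\prod_{l=1}^w(\theta+a_l)$, with $\Pi_0=1$. Then
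\[
R_i=\frac{c_i\theta}{\Pi_i(\theta)},\qquad c_i=\frac{N(N-1)\cdots(N-i+1)}{i}.
\]
The obstruction in Lemma \ref{lemNo} is that $\Pi_i$ does not divide $Q$. We therefore remove a small part of $Q$ so that the rest is divisible by $\Pi_i$.

Start a counter at $0$. For $j=n-1,n-2,\ldots,1$, in this order, increase its current value $w$ by one with probability $j/(N-1-w)$, and otherwise leave it unchanged. Let $W$ be the final value and $\pi_w=P(W=w)$. These numbers depend only on $n$ and $N$.

\begin{lem}\label{lemW}
The transition probabilities above lie in $[0,1]$, and
\begin{equation}\label{mix}
Q(\theta)=\sum_{w=0}^{n-1}\pi_w\,\theta^{n-w}\,\Pi_w(\theta).
\end{equation}
Moreover, $\pi_0=\prod_{j=1}^{n-1}\{1-j/(N-1)\}$, and $\pi_{n-1}=1$ if $n=N$.
\end{lem}

\noindent The proof is in Appendix C.1. Keeping the terms of \eqref{mix} with $w\ge i$, we define
\begin{equation}\label{def}
\hat R_i=\frac{[\theta^K]F_i}{s(n,K)},\qquad
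F_i(\theta)=c_i\sum_{w=i}^{n-1}\pi_w\,\theta^{n-w+1}\prod_{l=i+1}^w(\theta+a_l).
\end{equation}
This is a nonrandomized function of $K$, defined also for $K=1$ and $K=n$.

\begin{thm}\label{thmBias}
For all $2\le n\le N$, $1\le i\le n-1$ and $\theta>0$, the following hold.
\begin{itemize}
\item[(i)] $\hat R_i\ge0$ and $\sum_{j=1}^{n-1}j\hat R_j\le N$.
\item[(ii)] $0\le 1-E[\hat R_i]/R_i\le P(W<i)\,P(K>n-i)$. For $i=1$ the upper bound is an equality:
\begin{equation}\label{bias1}
1-\frac{E[\hat R_1]}{R_1}=\prod_{j=1}^{n-1}\frac{\theta}{\theta+j}\Big(1-\frac{j}{N-1}\Big).
\end{equation}
\item[(iii)] If $n=N$, then $\hat R_i$ is the UMVUE of $R_i$.
\end{itemize}
\end{thm}

\noindent The proof is in Appendix B.1.

\subsection{Uniform matching of the second moment}

We use the quantities
\[
h=\sum_{l=1}^i\frac{\theta}{\theta+a_l},\qquad
\gamma=\frac{g-\partial_\xi g}{2g}=\frac1g\sum_{j=1}^{n-1}\frac{\theta^2j}{(\theta+j)^3}\in(0,1).
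\]
Regularity condition R1 of Appendix A asks only that $i\le A+n/\{8(1+\theta)\}$ for a constant $A$, and it implies $h\le A+2$. For bounded $i$ it places no restriction on $\theta$ or $N$. For bounded $\theta$ it allows $i$ to be a small multiple of $n$.

\begin{thm}\label{thmMSE}
Let $r\ge1$ be an integer. There are positive constants $C,c,g_0$, depending only on $A$ and $r$, such that under R1 and for $g\ge g_0$,
\begin{align*}
(i)\ &\big|E[\hat R_i-R_i]\big|\le CR_i\,e^{-g/4},\\
(ii)\ &\big|E[(\hat R_i-R_i)^2]-V_r(R_i)\big|\le CR_i^2\left\{\frac{(\gamma+h)^2}{g^{r+1}}+e^{-cg}\right\}.
\end{align*}
\end{thm}

The estimator does not depend on $r$. In the setting of \eqref{HM}, Theorem \ref{thmBias} and the case $r=2$ give the following.

\begin{coro}\label{coroFixed}
Let $i$ be fixed and put $B_i=\gamma R_i/g$. Uniformly in $N\ge n$ and in $\theta$ in a compact subset of $(0,\infty)$,
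\begin{align*}
(i)\ &\big|E[\hat R_i-R_i]\big|\le\exp\{-n\log n+O(n)\},\\
(ii)\ &E[(\hat R_i-R_i)^2]=\frac{R_i^2}{g}+2B_i^2+O((\log n)^{-5}).
\end{align*}
\end{coro}

\noindent Both results are proved in Appendix B.2. The quantity $B_i$ is the additive correction of Hirose and Mano (2021), and $B_i^2$ has exact order $(\log n)^{-4}$.

\subsection{Optimality of both moments}

The Bhattacharyya bounds concern exactly unbiased estimators, of which there are none when $n<N$. The next theorem compares $\hat R_i$ directly with all estimators whose bias is small near $\theta$.

\begin{thm}\label{thmOpt}
Let $p>0$ and $0<\varepsilon<1/2$. There are constants $C,g_0$, depending only on $A,p,\varepsilon$, with the following property. Assume R1 and $g\ge g_0$, and let $T$ be any estimator such that
\[
|E_{\theta'}[T]-R_i(\theta')|\le AR_i(\theta)g^{-p}\qquad\text{whenever }|\log(\theta'/\theta)|\le g^{-1/2}.
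\]
Then, at $\theta$,
\[
E[(T-R_i)^2]\ge E[(\hat R_i-R_i)^2]+\frac12E[(T-\hat R_i)^2]-CR_i^2g^{-p-1/2+\varepsilon}.
\]
\end{thm}

\noindent The proof is in Appendix B.3. Thus, for every $p$, an estimator with locally uniform relative bias $O(g^{-p})$ can gain at most $o(R_i^2g^{-p})$ over $\hat R_i$ in mean squared error. In this sense $\hat R_i$ is an asymptotic UMVUE of every order.

We turn to the first moment. For $b>0$, let
\[
\beta_i=\inf_T\ \sup_{0<\theta\le b}\left|\frac{E[T]}{R_i}-1\right|,
\]
where $T$ runs over all estimators, with no restriction on sign or variance.

\begin{thm}\label{thmLeast}
Let $n<N$.
\begin{itemize}
\item[(i)] For every $b>0$,
\[
\beta_1=\frac{2\Delta}{1+\Delta^2},\qquad
\Delta=\prod_{j=1}^{n-1}\frac{x_j}{(1+\sqrt{1-x_j})^2},\qquad
x_j=\frac{b}{b+j}\Big(1-\frac{j}{N-1}\Big).
\]
\item[(ii)] For fixed $i$ and $b$, $\beta_i=\exp\{-n\log n+O(n)\}$ uniformly in $N>n$. The maximal relative bias of $\hat R_i$ on $(0,b]$ is of the same form.
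\item[(iii)] The infimum $\beta_i$ is attained by a function $T^*$ of $K$. For fixed $i$ and $b$, uniformly in $N>n$ and $0<\theta\le b$,
\[
E[(T^*-\hat R_i)^2]\le\exp\{-n\log n+O(n)\}.
\]
\end{itemize}
\end{thm}

\noindent The proof is in Appendix B.4. We add some remarks.

\begin{remark}
By \eqref{bias1}, the maximal relative bias of $\hat R_1$ on $(0,b]$ is $\prod_jx_j\le4^{n-1}\beta_1$, for all $b$ at once. If $b$ is known, $T^*$ removes the remaining factor. By part (iii), its mean squared error agrees with that of $\hat R_i$ up to every power of $1/\log n$. The exact least bias and efficiency of every order are therefore compatible.
\end{remark}

\begin{remark}
By Lemma \ref{lemTilt} below, $g\asymp\min(E[K]-1,\,n-E[K])$. Hence, as $n\to\infty$, we have $g\to\infty$ if and only if $\theta\log n\to\infty$ and $\theta/n^2\to0$. This is the whole range in which the sample can distinguish $\theta$ from $2\theta$. Indeed, $P(K=1)\ge\exp(-\theta\sum_{j<n}1/j)$ and $P(K=n)\ge\exp\{-n^2/(2\theta)\}$. If either condition fails, one partition thus has probability bounded away from zero under both parameters along a subsequence.
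\end{remark}

\begin{remark}
One vector $(\pi_w)$ serves all $i$. Put $G_n=0$ and $G_w=\pi_w\theta^{n-w+1}+(\theta+a_{w+1})G_{w+1}$. Then $F_i=c_iG_i$, so all the estimators are computed together in $O(n^2)$ arithmetic operations.
\end{remark}

\section{Application to Disclosure Control: Population Uniques}

In a table made from microdata, $S_1$ counts the cells occupied by a single member of the population, and $R_1=N\theta/(\theta+N-1)$ measures the risk of identification. Here $(\theta+N-1)F_1=N\theta(Q-\pi_0\theta^n)$. Comparing coefficients gives the value $\hat R_1(k)$ at $K=k$:
\[
\hat R_1(1)=0,\qquad
\hat R_1(k)=\frac{s(n,k-1)}{s(n,k)}\cdot\frac{N-\hat R_1(k-1)}{N-1}\quad(2\le k\le n).
\]
As $N\to\infty$, this tends to $s(n,k-1)/s(n,k)$, the classical ratio estimator of the parameter of a power series family.

By \eqref{bias1}, the relative bias is at most $\pi_0\le\exp[-n(n-1)/\{2(N-1)\}]$ for every $\theta>0$. With a fixed sampling ratio, it is exponentially small in $n$ on the entire parameter space.

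When $\theta$ is much larger than $N$, the Cram\'er--Rao bound is much smaller than $R_1^2/g$. The estimator is efficient in that case too.

\begin{coro}\label{coroPU}
There are absolute constants $C,g_0$ such that, for all $n\le N$ and $\theta>0$ with $g\ge g_0$,
\[
\left|\frac{E[(\hat R_1-R_1)^2]}{V_1(R_1)}-1\right|\le\frac Cg,\qquad
V_1(R_1)=\frac{R_1^2(N-R_1)^2}{N^2g}.
\]
\end{coro}

\noindent The proof is in Appendix B.2.

\section{Numerical Evaluation}

Since \eqref{bias1} is exact, the bias can be assessed without simulation. The table gives upper bounds for $|E[\hat R_1]/R_1-1|$ in the designs of Hirose and Mano (2021), where $N=10^4$. The product \eqref{bias1} increases with $\theta$, so each entry holds on the whole range shown.

\begin{center}
\begin{tabular}{c|ccc}
 & $\theta\le9$ & $\theta\le90$ & $\theta\le900$\\ \hline
$n=20$ & $2\times10^{-6}$ & $0.14$ & $0.80$\\
$n=100$ & $10^{-73}$ & $10^{-18}$ & $0.004$
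\end{tabular}
\end{center}

\noindent For $n=1000$, the relative bias is below $10^{-200}$ for all $\theta\le900$. The two large entries occur where the sample carries little information: for $n=20$, we have $g<2.2$ at $\theta=90$ and $g<0.22$ at $\theta=900$.

\section{Conclusion and Discussion}

On a bounded parameter range, the least relative bias for $R_i$ is $\exp\{-n\log n+O(n)\}$, although the information grows only logarithmically. The estimator \eqref{def} attains this order, is nonnegative, and is efficient to every order whenever the information diverges.

Some questions remain. We have a closed form for $\beta_i$ only when $i=1$, and we have not shown that the exact minimizer $T^*$ is nonnegative. The constants in Theorems \ref{thmMSE} and \ref{thmOpt} have not been evaluated, so those theorems do not rank estimators at a given small sample size.

\appendix
\def\thesection{Appendix \Alph{section}}
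\def\thesubsection{\Alph{section}.\arabic{subsection}}

\section{Regularity conditions and related results}

Put $p_j=\theta/(\theta+j)$ and $q_j=1-p_j$ for $1\le j\le n-1$. Since $E[x^K]=Q(\theta x)/Q(\theta)$, the variable $K-1$ is distributed as a sum of independent Bernoulli variables with means $p_j$. Thus
\[
\mu=E[K]=1+\sum_jp_j,\qquad g=\operatorname{Var}K=\sum_jp_jq_j,\qquad \gamma g=\sum_jp_j^2q_j.
\]
For real $u$, the symbols $P_u,E_u,\mu_u,g_u$ refer to the parameter $\theta e^u$. We write $\iota=\sqrt{-1}$ and
\[
Y=\frac{K-\mu}{g},\qquad Z=\frac{K-\mu}{\sqrt g},\qquad \varphi_u(t)=E_u[e^{\iota tK}].
\]
The positive constants $C,c$ may change from line to line. They depend only on the fixed constants of the statement being proved.

\begin{RC}
For a constant $A\ge1$, we have $i\le A+n/\{8(1+\theta)\}$.
\end{RC}

The second condition is auxiliary and will be verified wherever it is used. It concerns a function $f$ and an estimator $T=T(K)$ at a given $\theta$.

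\begin{RC}
For a constant $A'\ge1$, we have $h\le A'$, and $f(\zeta)$ is a positive multiple of $\zeta^\nu/\Pi_i(\zeta)$ with $\nu\in\{0,1\}$. Further, $T\ge0$ and
\[
\sum_{k=1}^nT(k)s(n,k)\zeta^k=f(\zeta)\{Q(\zeta)-H(\zeta)\},
\]
where $H$ is a polynomial such that, for complex $\zeta$ with $|\zeta|=\theta e^u$,
\[
\frac{|H(\zeta)|}{Q(|\zeta|)}\le A'\quad\text{if }\mu_u\le n-\frac12,\qquad
\frac{|H(\zeta)|}{Q(|\zeta|)}\le A'e^{-g/4}\quad\text{if }|u|\le\frac15.
\]
\end{RC}

We have $d\mu_u/du=g_u$ and $|dg_u/du|\le g_u$. Also, $|q_j+p_je^{\iota t}|^2=1-2p_jq_j(1-\cos t)$. It follows that
\begin{equation}\label{basic}
e^{-|u|}g\le g_u\le e^{|u|}g,\qquad |\varphi_u(t)|\le e^{-g_u(1-\cos t)},\qquad
E[e^{x(K-\mu)}]\le e^{gx^2},
\end{equation}
the last for real $|x|\le1/2$. In particular, for $g\ge4$,
\begin{equation}\label{tail}
E[e^{|Z|}]\le2e,\qquad P(|K-\mu|>g/20)\le2e^{-g/1600}.
\end{equation}

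The next two lemmas are proved in Appendices C.2 and C.3.

\begin{lem}\label{lemTilt}
For all $\theta>0$, we have $g\le\min(\mu-1,n-\mu)\le7g$. If $g\ge1$, then for each $k\in\{1,\ldots,n\}$ there is a real $u_k$ with $\mu_{u_k}\le n-1/2$ such that
\[
P_{u_k}(K=k)\ge c(1+g_{u_k})^{-1/2},\qquad |u_k|\le14\log(1+2|k-\mu|).
\]
If also $|k-\mu|\le g/20$, then $\mu_{u_k}=k$ and $|u_k|\le2|k-\mu|/g$.
\end{lem}

\begin{lem}\label{lemMain}
Assume R2 and let $r\ge1$. Write $f=f(\theta)$, and put $\delta=\gamma+h$ if $\nu=1$ and $\delta=1$ if $\nu=0$. For $g\ge g_0(A',r)$, there is a polynomial $\Phi=\sum_{l=0}^rb_lY^l$ with $|b_l|\le Cf$ and $E[\Phi]=f$ such that
\begin{align*}
(i)\ &E[(T-\Phi)^2]\le Cf^2(\delta^2g^{-r-1}+e^{-cg}),\\
(ii)\ &\big|E[(T-f)^2]-V_r(f)\big|\le Cf^2(\delta^2g^{-r-1}+e^{-cg}).
\end{align*}
\end{lem}

\section{Proof of Theorems}

\subsection{Theorem \ref{thmBias}}

The polynomial $F_i$ has nonnegative coefficients, vanishes at $0$, and has degree at most $n-i+1\le n$. Hence $\hat R_i\ge0$ and $E[\hat R_i]=F_i/Q$. By \eqref{mix},
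\begin{equation}\label{FH}
F_i=R_i(Q-H_i),\qquad H_i(\theta)=\sum_{w<i}\pi_w\theta^{n-w}\Pi_w(\theta).
\end{equation}
Put $v_w=a_1\cdots a_w/\Pi_w(\theta)$, with $v_0=1$. Then $jR_j=N(v_{j-1}-v_j)$, and telescoping gives
\[
\sum_{j=1}^{n-1}jF_j=N\sum_w\pi_w\theta^{n-w}\Pi_w(\theta)(1-v_w)
=NQ-N\sum_w\pi_wa_1\cdots a_w\theta^{n-w}.
\]
Each coefficient on the right is at most that of $NQ$. This proves (i).

Let $d_k(w)$ be the coefficient of $\theta^k$ in $\theta^{n-w}\Pi_w(\theta)$. It is the elementary symmetric function of degree $n-k$ in $a_1,\ldots,a_w$. It is therefore nondecreasing in $w$, and zero for $w<n-k$. By \eqref{mix}, $E[d_k(W)]=s(n,k)$. A nondecreasing and a nonincreasing function of $W$ have nonpositive covariance, so
\begin{equation}\label{Hcoef}
0\le[\theta^k]H_i=E[d_k(W)1_{\{W<i\}}]\le P(W<i)\,s(n,k)\,1_{\{k>n-i\}}.
\end{equation}
Since $1-E[\hat R_i]/R_i=H_i/Q$ and $H_1=\pi_0\theta^n$, part (ii) follows.

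If $n=N$, then $W=n-1\ge i$ and $H_i=0$. Part (iii) follows from the Lehmann--Scheff\'e theorem.

\subsection{Theorem \ref{thmMSE} and Corollaries \ref{coroFixed}--\ref{coroPU}}

We show that R1 implies R2 for $f=R_i$, $T=\hat R_i$ and $H=H_i$, with $A'$ depending only on $A$. The indices $l\le n/\{8(1+\theta)\}$ have $a_l\ge7n/8$ and together contribute at most $1/7$ to $h$. There are at most $A+1$ other indices. Hence $h\le A+2$.

Next, $n-\mu=\sum_jq_j\ge n/\{2(1+\theta)\}$, so $i\le A+(n-\mu)/4$. Let $|\zeta|=\theta e^u$. By \eqref{Hcoef},
\[
|H_i(\zeta)|/Q(|\zeta|)\le P_u(n-K<i)\le1.
\]
For $|u|\le1/5$, we have $n-\mu_u\ge e^{-1/5}(n-\mu)$. Since $(1-e^{-1})e^{-1/5}>1/2$,
\[
P_u(n-K<i)\le e^iE_u[e^{-(n-K)}]\le e^{i-(1-e^{-1})(n-\mu_u)}\le e^{A-(n-\mu)/4}\le e^{A-g/4}.
\]
Thus R2 holds. The case $u=0$ gives Theorem \ref{thmMSE} (i), and Lemma \ref{lemMain} (ii) gives Theorem \ref{thmMSE} (ii).

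For Corollary \ref{coroFixed}, use $s(n,n-d)\le n^{2d}$ and $Q(\theta)\ge\theta(n-1)!$. For fixed $i$ and $b$, they yield
\begin{equation}\label{top}
\sup_{0<\theta\le b}P(K>n-i)\le\frac{i\,n^{2i}\max(1,b)^n}{(n-1)!}=\exp\{-n\log n+O(n)\}.
\end{equation}
As $R_i\le\theta N/\{i(N-i)\}\le2\theta$, part (i) follows from Theorem \ref{thmBias}.

On a compact set of values of $\theta$, we have $g\asymp\log n$, $\gamma\asymp1/\log n$ and $0\le h'\le h=O(1/n)$, where primes again denote $\partial_\xi$. Also,
\[
R_i'=(1-h)R_i,\qquad R_i''=\{(1-h)^2-h'\}R_i,\qquad g'=(1-2\gamma)g,\qquad |g''|\le g.
\]
Substitution in \eqref{V2} gives
\[
V_2(R_i)=\frac{R_i^2}{g}+\frac{4\gamma^2R_i^2}{2g^2+O(g)}+O(n^{-1})=\frac{R_i^2}{g}+2B_i^2+O((\log n)^{-5}).
\]
The error in Theorem \ref{thmMSE} (ii) with $r=2$ is also $O((\log n)^{-5})$. This proves part (ii).

For Corollary \ref{coroPU}, consider also $T=N-\hat R_1\ge0$ and $f=N-R_1=N(N-1)/\Pi_1$. By \eqref{FH}, the identity in R2 holds with $\nu=0$ and $H(\zeta)=-\pi_0\zeta^{n+1}/(N-1)$. Put $\rho=|\zeta|=\theta e^u$. From $e^{-x}\le1/x$ we get $\pi_0\le(N-1)/\binom n2$, and clearly $n-\mu_u\le\binom n2/\rho$. Therefore
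\[
\frac{|H(\zeta)|}{Q(\rho)}=\frac{\pi_0\rho}{N-1}P_u(K=n)\le\frac{e^{-(n-\mu_u)}}{n-\mu_u}.
\]
Since $n-\mu_u\ge g_u\ge e^{-|u|}g$, condition R2 holds with $A'=2$ when $g\ge1$.

The two estimation problems have the same mean squared error and the same $V_1$. Applying Lemma \ref{lemMain} with $r=1$ to both, we obtain
\[
\big|E[(\hat R_1-R_1)^2]-V_1(R_1)\big|\le Cg^{-2}\min(R_1,N-R_1)^2.
\]
Finally, $\partial_\xi R_1=R_1(N-R_1)/N\ge\frac12\min(R_1,N-R_1)$, which proves the corollary.

\subsection{Theorem \ref{thmOpt}}

Put $U=T-\hat R_i$, $\sigma^2=E[U^2]$ and $D(v)=E[Ue^{vZ}]$. By \eqref{basic} and the Cauchy--Schwarz inequality, $|D(v)|\le C\sigma$ for complex $|v|\le1$. For real $|v|\le1$,
\[
D(v)=E_{v/\sqrt g}[U]\,E[e^{vZ}].
\]
At the parameter $\theta e^{v/\sqrt g}$, the bias of $\hat R_i$ is $O(R_ie^{-g/4})$ by R2. The assumption on $T$ then gives $|D(v)|\le CR_ig^{-p}$ for these real $v$.

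Let $r=\lceil p\rceil$ and $\eta=g^{-\varepsilon/r}$, so that $\eta\le1/2$ for large $g$. Fix an integer $m>r$ with $m\varepsilon/r\ge p$. On $[-\eta,\eta]$, the Taylor polynomial of $D$ of degree $m-1$ is bounded by
\[
CR_ig^{-p}+C\sigma\eta^m\le C(R_i+\sigma)g^{-p}.
\]
Rescale to $[-1,1]$ and use the equivalence of norms on polynomials of degree less than $m$. This gives
\[
|E[UZ^l]|=|D^{(l)}(0)|\le C(R_i+\sigma)g^{-p+\varepsilon}\qquad(0\le l\le r).
\]

Let $\Phi$ be the polynomial of Lemma \ref{lemMain} for $\hat R_i$. Then $\Phi-R_i=\sum_{l=1}^rb_lg^{-l/2}(Z^l-E[Z^l])$ with $|b_l|\le CR_i$. With $\kappa=g^{-p-1/2+\varepsilon}$, we obtain
\[
|E[U(\Phi-R_i)]|\le CR_i(R_i+\sigma)\kappa,\qquad |E[U(\hat R_i-\Phi)]|\le C\sigma R_ig^{-(r+1)/2}.
\]
Consequently,
\[
E[(T-R_i)^2]-E[(\hat R_i-R_i)^2]=\sigma^2+2E[U(\hat R_i-R_i)]
\ge\frac{\sigma^2}{2}-CR_i^2(\kappa+\kappa^2+g^{-r-1}).
\]
Since $\kappa^2\le\kappa$ and $g^{-r-1}\le\kappa$, the theorem follows.

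\subsection{Theorem \ref{thmLeast}}

Put $\bar Q(\theta)=\prod_{j=1}^{n-1}(\theta+j)$ and $d=n+i-2$. The relative bias is bounded near $\theta=0$ exactly when the polynomial in \eqref{mean} has the form $F=\theta^2F_0$ with $\deg F_0\le n-2$. In that case
\begin{equation}\label{rel}
\varrho(\theta)\equiv1-\frac{E[T]}{R_i}=\frac{G(\theta)}{\bar Q(\theta)},\qquad
G=\bar Q-\frac{F_0\Pi_i}{c_i},\qquad \deg G\le d.
\end{equation}
These functions form a finite-dimensional affine subspace of $C[0,b]$. The infimum $\beta_i$ is therefore attained, and by \eqref{mean} it is attained by a function of $K$. Since $a_1=N-1\ge n$, every such $\varrho$ satisfies $\varrho(-a_1)=1$.

\medskip\noindent{\it Part (i).}
Set $y_j=\sqrt{j/(j+b)}$ for $j\le n-1$ and $y_j=1$ for $n\le j\le d$. The rational Chebyshev function for these data is
\[
M(\theta)=\frac12\left\{\prod_{j=1}^d\frac{y_j-y}{y_j+y}+\prod_{j=1}^d\frac{y_j+y}{y_j-y}\right\},\qquad y^2=\frac{\theta}{\theta-b}.
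\]
It equals a real polynomial of degree at most $d$ in $y^2$, divided by $\prod_j(y_j^2-y^2)$. We have
\[
y_j^2-y^2=\frac{-b(\theta+j)}{(j+b)(\theta-b)}\quad(j\le n-1),\qquad 1-y^2=\frac{-b}{\theta-b}.
\]
Hence $M\bar Q$ is a real polynomial in $\theta$ of degree at most $d$.

For $0\le\theta<b$, write $y=\iota t$ with $t=\sqrt{\theta/(b-\theta)}$. Then $M=\cos\{2\sum_j\arctan(t/y_j)\}$, and the angle increases from $0$ to $d\pi$. Thus $|M|\le1$ on $[0,b]$, and $M$ takes the values $\pm1$ alternately at $d+1$ points of $[0,b]$.

At $\theta=-a_1$ we may take $y=y_*=\sqrt{a_1/(a_1+b)}$. Since $y_j^2/y_*^2=1-x_j$ for $j\le n-1$,
\[
|M(-a_1)|=\frac12\Big(\Delta_i+\frac1{\Delta_i}\Big),\qquad \Delta_i=\Delta\Big(\frac{1-y_*}{1+y_*}\Big)^{i-1}.
\]
Suppose that $\max_{[0,b]}|\varrho|<1/|M(-a_1)|$. Then $M/M(-a_1)-\varrho$ has strictly alternating signs at $d+1$ points, and so has $d$ zeros in $(0,b)$. It also vanishes at $-a_1$. This is impossible, because its numerator is a nonzero polynomial of degree at most $d$. Therefore
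\begin{equation}\label{low}
\beta_i\ge\frac{2\Delta_i}{1+\Delta_i^2}\ge\Delta_i.
\end{equation}
For $i=1$, every real polynomial $G$ with $\deg G\le n-1$ and $G(-a_1)=\bar Q(-a_1)$ occurs in \eqref{rel}. Hence $\varrho=M/M(-a_1)$ is attainable, and (i) follows.

\medskip\noindent{\it Part (ii).}
Theorem \ref{thmBias} and \eqref{top} give the upper bound, both for $\beta_i$ and for $\hat R_i$. For the lower bound, $N>n$ implies $\pi_0\ge n!/n^n\ge e^{-n}$. Also, $\bar Q(b)=\exp\{n\log n+O(n)\}$. Thus
\[
\Delta\ge\frac{\pi_0(b/4)^{n-1}}{\bar Q(b)}\ge\exp\{-n\log n-O(n)\},\qquad
\frac{1-y_*}{1+y_*}\ge\frac{b}{4(N+b)}.
\]
Together with \eqref{low}, this settles the case $N\le2n^2$.

For $N>2n^2$ we use a standard fact: a polynomial of degree at most $d$ that is bounded by $1$ on $[0,b]$ has all coefficients bounded by $C_b^d$, with $C_b$ depending only on $b$. (Bernstein's growth inequality bounds the polynomial by $C_b^d$ on the unit circle, and Cauchy's estimate applies.) Take $\varrho$ attaining $\beta_i$. The coefficients of $G$ are then at most $\beta_i\exp\{n\log n+O(n)\}$ in absolute value. Consider
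\[
\psi(t)=t^{i-1}\varrho(1/t)=\frac{t^dG(1/t)}{\prod_{j=1}^{n-1}(1+jt)}.
\]
On the disc $|t|\le2/n^2$, the denominator has modulus at least $1-\sum_{j<n}2j/n^2=1/n$. So $\psi$ is analytic there, and $|\psi|\le\beta_i\exp\{n\log n+O(n)\}$.

For $l\le i$ we have $a_l>n^2$, and \eqref{rel} gives $\varrho(-a_l)=1$. Hence $\psi(t)-t^{i-1}$ has $i$ zeros in $[-n^{-2},0]$. By Rolle's theorem, $\psi^{(i-1)}(t_0)=(i-1)!$ at some point $t_0$ of that interval. Cauchy's estimate on the disc of radius $n^{-2}$ about $t_0$ gives
\[
1\le n^{2(i-1)}\beta_i\exp\{n\log n+O(n)\},
\]
which completes (ii).

\medskip\noindent{\it Part (iii).}
Let $U=T^*-\hat R_i$ and $\alpha_k=U(k)s(n,k)$. By (ii) and $R_i\le2\theta$, the polynomial $\sum_k\alpha_k\theta^k=Q(\theta)E[U]$ is bounded by $e^{O(n)}$ on $[0,b]$. The fact just used gives $|\alpha_k|\le e^{O(n)}$. Since $s(n,k)\ge1$, for $\theta\le b$ we obtain
\[
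E[U^2]=\sum_{k=1}^n\frac{\alpha_k^2\theta^k}{s(n,k)Q(\theta)}\le\frac{e^{O(n)}}{(n-1)!}\sum_{k=1}^nb^{k-1}\le\exp\{-n\log n+O(n)\}.
\]

\section{Proof of Lemmas}

\subsection{Lemmas \ref{lemNo} and \ref{lemW}}

Rational functions that agree on an interval are identical. If $n<N$, then $R_i$ has a pole at $-(N-1)$, whereas no function of the form \eqref{mean} has one. This proves Lemma \ref{lemNo}.

For Lemma \ref{lemW}, the counter satisfies $w\le n-1-j$ just before step $j$. Hence $a_{w+1}=N-1-w\ge j$, and the transition probabilities are valid. If $n=N$, induction shows that each step increases the counter with probability one. The formula for $\pi_0$ is immediate.

Now start from the polynomial $\theta\Pi_0$, and multiply successively by $\theta+j$ for $j=n-1,\ldots,1$. On a term $\theta^m\Pi_w$, use the identity
\[
(\theta+j)\,\theta^m\Pi_w=\Big(1-\frac{j}{a_{w+1}}\Big)\theta^{m+1}\Pi_w+\frac{j}{a_{w+1}}\,\theta^m\Pi_{w+1}.
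\]
The weights evolve as the distribution of the counter, and all final terms have degree $n$. This proves \eqref{mix}.

\subsection{Lemma \ref{lemTilt}}

The inequality $g\le\min(\mu-1,n-\mu)$ is clear. If $\theta\ge(n-1)/2$, then all $p_j\ge1/3$, so $n-\mu\le3g$. Otherwise, let $m$ be the number of positive integers less than $\theta$. The indices $m<j\le2m$ satisfy $\theta\le j<2\theta<n-1$, and hence $p_jq_j\ge2/9$. Thus $m\le9g/2$. For $j\ge\theta$ we have $p_j\le2p_jq_j$. Therefore $\mu-1\le m+2g\le7g$.

Let $g\ge1$, so that $2\le\mu\le n-1$. Let $k^*$ be the point of $[3/2,n-1/2]$ nearest to $k$, and define $u_k$ by $\mu_{u_k}=k^*$. For $k\in\{1,n\}$, Markov's inequality applied to $K-1$ or $n-K$ gives $P_{u_k}(K=k)\ge1/2$.

For the other $k$ we use the theorem of Darroch (1964): if a sum of independent Bernoulli variables has an integer mean, then that integer is a mode. By Chebyshev's inequality, at most $1+4\sqrt{g_{u_k}}$ integers carry probability at least $3/4$ under $P_{u_k}$. The lower bound on $P_{u_k}(K=k)$ follows.

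The first assertion holds at every parameter value, and $du=d\mu_u/g_u$. Hence
\[
|u_k|\le7\left|\int_\mu^{k^*}\Big(\frac1{x-1}+\frac1{n-x}\Big)dx\right|\le14\log(1+2|k-\mu|).
\]
Finally, $|k-\mu|\le g/20$ forces $1<k<n$, so $k^*=k$. By \eqref{basic}, $|k-\mu|\ge g(1-e^{-|u_k|})$. This implies first $|u_k|\le1$, and then $|u_k|\le2|k-\mu|/g$.

\subsection{Lemma \ref{lemMain}}

All constants depend only on $A'$ and $r$, and $g$ is large. In particular, $n>r$.

\medskip\noindent{\it Step 1: choice of $\Phi$.}
For complex $|z|\le3/5$, we have $|e^z-1|<0.83$, so $E[e^{zK}]\ne0$. Put $m_l(z)=E[Y^le^{zK}]/E[e^{zK}]$. On this disc, $m_0=1$ and
\[
m_1(z)=\frac{e^z-1}{g}\sum_j\frac{p_jq_j}{1+p_j(e^z-1)}=e^z-1+O(\gamma),\qquad
m_{l+1}=m_1m_l+\frac1g\frac{dm_l}{dz}.
\]
Induction, with Cauchy's estimate on shrinking discs, gives $m_l=m_1^l+O(1/g)$ on $|z|\le1/2$ for $l\le r$. Since $m_1(z)=z+O(z^2)$, the real matrix $([z^j]m_l)_{0\le j,l\le r}$ differs by $O(1/g)$ from a bounded triangular matrix with unit diagonal. Its inverse is therefore bounded.

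As $h\le A'$, on $|z|\le1/2$ we have
\begin{equation}\label{floc}
\frac{f(\theta e^z)}{f}=e^{\nu z}\prod_{l=1}^i\Big\{1+\frac{\theta(e^z-1)}{\theta+a_l}\Big\}^{-1}=e^{\nu z}+O(h).
\end{equation}
Thus $\chi(z)=f(\theta e^z)/f-1-m_1(z)$ is $O(\delta)$ on this disc. Choose real numbers $\lambda_0,\ldots,\lambda_r=O(\delta)$ such that $\sum_l\lambda_lm_l$ and $\chi$ have the same Taylor coefficients up to degree $r$. Set
\[
\Phi=f\cdot\Big(1+Y+\sum_{l=0}^r\lambda_lY^l\Big),\qquad
\omega(z)=f(\theta e^z)-\frac{E[\Phi e^{zK}]}{E[e^{zK}]}.
\]
Then $\omega=f\cdot(\chi-\sum_l\lambda_lm_l)$ is $O(f\delta)$ and has a zero of order at least $r+1$ at $0$. By the Schwarz lemma,
\begin{equation}\label{omega}
|\omega(z)|\le Cf\delta|z|^{r+1}\qquad(|z|\le1/2).
\end{equation}
In particular, $E[\Phi]=f$ and $E[\Phi L_a]=\partial_\xi^af$ for $1\le a\le r$. Each $L_a$ is a monic polynomial of degree $a$ in $K$ with mean zero. So $\Phi-f$ lies in the span of $L_1,\ldots,L_r$, and
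\begin{equation}\label{varPhi}
E[(\Phi-f)^2]=V_r(f).
\end{equation}

\medskip\noindent{\it Step 2: the values $|k-\mu|\le g/20$.}
We first choose a circle that avoids the poles of $f$. Since $h\le A'$, at most $4A'$ of $a_1,\ldots,a_i$ lie in $(0,3\theta]$. We can thus choose $u\in[u_k,u_k+1/g]$ such that $\rho=\theta e^u$ is at distance at least $c\theta/g$ from each of them.

On that interval, $\frac{d}{du}\log P_u(K=k)=k-\mu_u$ is bounded. Lemma \ref{lemTilt} and \eqref{basic} give
\begin{equation}\label{uk}
|u|\le\frac{2|k-\mu|+1}{g}\le\frac15,\qquad P_u(K=k)\ge cg^{-1/2}.
\end{equation}
Let $\zeta=\rho e^{\iota t}$. The ratio $(\theta+a_l)/|\zeta+a_l|$ is at most $Cg$ if $a_l\le3\theta$, and at most $1+6\theta/(\theta+a_l)$ otherwise. Hence $|f(\zeta)|\le Cg^Cf$ for all $t$. By R2,
\begin{equation}\label{FT}
E_u[(T-\Phi)e^{\iota tK}]=f(\zeta)\varphi_u(t)-E_u[\Phi e^{\iota tK}]-\frac{f(\zeta)H(\zeta)}{Q(\rho)},
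\end{equation}
and the last term is $O(fe^{-cg})$.

For $|t|\le1/4$, the first two terms on the right of \eqref{FT} combine to $\omega(u+\iota t)\varphi_u(t)$. By \eqref{omega} and \eqref{basic}, its modulus is at most $Cf\delta(|u|+|t|)^{r+1}e^{-cgt^2}$.

For $1/4\le|t|\le\pi$, the first term is $O(fe^{-cg})$ by \eqref{basic}. To bound the second, let $w=x+\iota y$ with $|w|\le1$. Then \eqref{basic} gives
\[
|E_u[e^{wY+\iota tK}]|=E_u[e^{xY}]\,|\varphi_{u+x/g}(t+y/g)|\le Ce^{-cg}.
\]
Cauchy's estimate in $w$ yields $|E_u[Y^le^{\iota tK}]|\le Ce^{-cg}$ for $l\le r$. So the second term is also $O(fe^{-cg})$.

We now apply Fourier inversion,
\[
\{T(k)-\Phi(k)\}P_u(K=k)=\frac1{2\pi}\int_{-\pi}^\pi e^{-\iota tk}E_u[(T-\Phi)e^{\iota tK}]\,dt,
\]
where $\Phi(k)$ is the value of $\Phi$ at $K=k$. Together with \eqref{uk}, the bounds above give
\[
|T(k)-\Phi(k)|\le Cf\left\{\delta g^{-(r+1)/2}\Big(1+\frac{|k-\mu|}{\sqrt g}\Big)^{r+1}+e^{-cg}\right\}.
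\]
The moments of $Z$ are bounded by \eqref{tail}. These values of $k$ therefore contribute at most $Cf^2(\delta^2g^{-r-1}+e^{-cg})$ to $E[(T-\Phi)^2]$.

\medskip\noindent{\it Step 3: the remaining values.}
For $u\ge0$ we have $f(\theta e^u)\le e^uf$. For $u\le0$ we have $\frac{d}{du}\log f(\theta e^u)\ge-h$, so $f(\theta e^u)\le e^{h|u|}f$. Since $T\ge0$, condition R2 gives
\[
T(k)P_{u_k}(K=k)\le E_{u_k}[T]\le(1+A')f(\theta e^{u_k})\le Cfe^{A'|u_k|}.
\]
Lemma \ref{lemTilt} and \eqref{basic} now show that $T(k)\le Cf\sqrt g\,(1+|k-\mu|)^C$ for every $k$. The same bound holds for $|\Phi(k)|$. By \eqref{tail} and the Cauchy--Schwarz inequality, the values with $|k-\mu|>g/20$ contribute at most $Cf^2e^{-cg}$. This proves (i).

\medskip\noindent{\it Step 4: the cross term.}
By R2 and the definition of $\omega$,
\[
E[(T-\Phi)e^{z(K-\mu)}]=\omega(z)E[e^{z(K-\mu)}]-\frac{f(\theta e^z)H(\theta e^z)e^{-z\mu}}{Q(\theta)}.
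\]
The first term on the right has a zero of order at least $r+1$ at $0$. For $|z|\le1/g$, by R2, \eqref{floc} and \eqref{basic}, the second has modulus at most
\[
Cfe^{-g/4}E[e^{(\operatorname{Re}z)(K-\mu)}]\le Cfe^{-g/4}.
\]
Cauchy's estimate gives $|E[(T-\Phi)Y^l]|\le Cfe^{-g/4}$ for $0\le l\le r$. Hence $|E[(T-\Phi)(\Phi-f)]|\le Cf^2e^{-g/4}$. By \eqref{varPhi},
\[
E[(T-f)^2]=V_r(f)+E[(T-\Phi)^2]+O(f^2e^{-g/4}),
\]
and (ii) follows from (i).

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Antoniak, C. E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. {\it Ann. Statist.} 2, 1152--1174.
\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. {\it Sankhy\=a} 8, 1--14.
\item Borwein, P., Erd\'elyi, T. and Zhang, J. (1994). Chebyshev polynomials and Markov--Bernstein type inequalities for rational spaces. {\it J. London Math. Soc.} 50, 501--519.
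\item Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. {\it Ann. Math. Statist.} 35, 1317--1321.
\item Ewens, W. J. (1972). The sampling theory of selectively neutral alleles. {\it Theor. Popul. Biol.} 3, 87--112.
\item Hirose, M. Y. and Mano, S. (2021). Asymptotic moments matching to uniformly minimum variance unbiased estimation under Ewens sampling formula. arXiv:2105.11067.
\item Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. {\it IEEE Trans. Inform. Theory} 61, 2835--2885.
\item Patil, G. P. (1963). Minimum variance unbiased estimation and certain problems of additive number theory. {\it Ann. Math. Statist.} 34, 1050--1056.
\item Portnoy, S. (1977). Asymptotic efficiency of minimum variance unbiased estimators. {\it Ann. Statist.} 5, 522--529.
\item Roy, J. and Mitra, S. K. (1957). Unbiased minimum variance estimation in a class of discrete distributions. {\it Sankhy\=a} 18, 371--378.
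\item Tsukuda, K. (2017). Estimating the large mutation parameter of the Ewens sampling formula. {\it J. Appl. Probab.} 54, 42--54.
\item Watterson, G. A. (1974). The sampling theory of selectively neutral alleles. {\it Adv. Appl. Probab.} 6, 463--488.
\item Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. {\it IEEE Trans. Inform. Theory} 62, 3702--3720.
\end{list}

\end{document}
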